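# Sparse Conjoint Analysis With Outliers: The Exact Statistical-Query Trade-off Between Sample Size and Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choice-based conjoint analysis (CA) estimates a vector of partworths from binary choices. This paper studies the probit model with Gaussian questions, $\kappa$ relevant features out of $p$, and a fraction $\varepsilon$ of adversarially reversed responses. Exhaustive search recovers the normalized partworths with error $O(\varepsilon)$. We determine the best error of statistical query algorithms, including the leading constant. Suppose that $p^{\Omega(1)}\le\kappa\le\sqrt p$, and that polynomially many queries are answered to the precision of $\kappa^a$ responses, where $m<a<m+2$ and $m$ is odd. Let $\nu^2$ bound the noise share of the utility variance. As $p\to\infty$ and then $\varepsilon/\nu\to0$, the optimal error is**

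$$(1+o(1))\,\frac{2\varepsilon}{m}\sqrt{\pi\log(\nu/\varepsilon)}.$$

**Accuracy thus improves in steps, at the odd powers of $\kappa$. For independent responses, the bound is attained in time polynomial in $p$. For outliers chosen after inspection of the whole data set, a hierarchy of convex $\ell_1$ programs attains the bound for $\nu=1$ within a factor $2+o(1)$, and reaches error $O(\varepsilon)$ at level $m\asymp\sqrt{\log(1/\varepsilon)}$.**

***Index Terms*—Conjoint analysis, probit, sparse, outliers, convex relaxation, statistical queries.**

## I. Introduction

Preference data collected online usually consist of choices between pairs of products. Conjoint analysis explains each choice by the sign of a noisy linear function of the difference between the two product profiles. The coefficients of this function, called partworths, are the quantities of interest. Typically only a few of them matter, and some of the recorded choices are grossly wrong.

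Tsakonas, Jaldén, Sidiropoulos and Ottersten [1] captured both effects in a probit model with sparse partworths and sparse additive outliers. They obtained identifiability conditions, Cramér-Rao bounds, and consistency of a cardinality-constrained maximum likelihood estimator for a vanishing outlier fraction. That estimator is combinatorial, so they replaced it in practice by an $\ell_1$ relaxation. They left open both the finite-sample accuracy and the relation between the two estimators. Behind these questions lies a more basic one, which we address here: *how much accuracy must be given up in exchange for tractability?*

Without Gaussian noise, only a constant factor is lost. Localization tolerates a fraction $\varepsilon$ of reversed responses with error $O(\varepsilon)$ [2], also for sparse vectors [3]. Constant-factor guarantees are likewise known for sigmoidal models when misfit is measured in squared loss [4]. For noisy models with a bound on the *number* of outliers, known efficient methods lose logarithmic factors; see [5] for trimmed likelihood in generalized linear models.

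Computational barriers are known for related problems. Diakonikolas, Kane and Stewart [6] showed that efficient statistical query (SQ) algorithms lose a factor of order $\sqrt{\log(1/\varepsilon)}$ in robust Gaussian mean estimation, and that higher moments can reduce this loss. They also found a $\kappa^2$ sample barrier for sparse means. Their adversary moves the data points, whereas ours must leave the questions untouched. SQ barriers for linear regression with contaminated responses appear in [7]. To our knowledge, neither the barrier for reversed probit responses nor a trade-off with matching leading constants has been established before.

*Contributions:* For Gaussian questions and $p^{\Omega(1)}\le\kappa\le\sqrt p$, we find the asymptotically optimal error of SQ algorithms between any two consecutive odd powers of $\kappa$ (Theorem 1). The formula is uniform in the noise level, and it shows that the computational gap is created by the Gaussian noise. The constant comes from Bernstein's inequality for polynomials. The inequality yields the hardest outlier pattern, and the Chebyshev polynomial that attains it yields the matching estimator. We also give finite-sample guarantees against fully adaptive outliers (Theorems 2 and 3). The lower bound concerns SQ algorithms, with a companion statement for low-degree tests. It is not an unconditional bound for all polynomial-time algorithms.

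Several tools are borrowed. Hiding a direction by matching moments is the method of [6], and the counting argument for queries follows [8]. Dimension reduction through the gradients of a fitted polynomial is from [9], Gaussian localization is from [10], and the form of our convex program follows the Dantzig selector [11].

Section II states the model and the main result. Section III collects moment bounds. Section IV analyzes the convex hierarchy, and Section V attains the exact constant. The lower bound is proved in Section VI, and Section VII concludes.

## II. Sparse CA Modeling & Main Result

We use the model of [1],

$$y_i=\operatorname{sign}(\mathbf d_i^{\mathrm T}\mathbf w+e_i+o_i),\quad i=1,\dots,N,\qquad \operatorname{card}(\mathbf w)\le\kappa,\quad \operatorname{card}(\mathbf o)\le\varepsilon N. \tag{1}$$

The profile differences $\mathbf d_i\sim\mathcal N(\mathbf 0,\mathbf I_p)$, $p\ge2$, and the errors $e_i\sim\mathcal N(0,\sigma^2)$ are all independent. The outliers are unbounded and may depend on all other variables. Equivalently, up to $\varepsilon N$ of the clean responses $y_i^\circ=\operatorname{sign}(\mathbf d_i^{\mathrm T}\mathbf w+e_i)$ are reversed.

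We estimate the normalized partworths $\boldsymbol\theta\triangleq\mathbf w/\sqrt{\sigma^2+\|\mathbf w\|_2^2}$. When $\sigma$ is known and $\|\mathbf w\|_2/\sigma$ is bounded, errors in $\boldsymbol\theta$ and in $\mathbf w/\sigma$ have the same order. Let $Z$ denote an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. Then

$$y^\circ=\operatorname{sign}\Big(\mathbf d^{\mathrm T}\boldsymbol\theta+\sqrt{1-\|\boldsymbol\theta\|_2^2}\,Z\Big). \tag{2}$$

Computational limits are stated for independent responses. A $(\nu,\varepsilon)$-*instance*, where $0<\varepsilon<\nu\le1$, consists of a $\kappa$-sparse $\boldsymbol\theta$ with $0\le1-\|\boldsymbol\theta\|_2^2\le\nu^2$ and a joint law of $(\mathbf d,y^\circ,y)$ satisfying (2) and $\Pr[y\ne y^\circ]\le\varepsilon$. The choice $\nu=1$ leaves the noise unrestricted. Algorithms are given $\kappa$, $\nu$ and $\varepsilon$.

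An *SQ algorithm* with tolerance $\tau$ [12] adaptively selects functions $\psi$ with values in $[-1,1]$. For each one it receives $\mathbb E\,\psi(\mathbf d,y)$, up to an arbitrary error of size at most $\tau$. Tolerance $N^{-1/2}$ represents the precision of $N$ responses. Moment methods and gradient methods for averaged losses are typical examples.

Throughout, $m$ is an odd positive integer and

$$R\triangleq\sqrt{2\log(\nu/\varepsilon)},\qquad \rho_m\triangleq\frac{\sqrt{2\pi}\,\varepsilon R}{m}=\frac{2\varepsilon}{m}\sqrt{\pi\log(\nu/\varepsilon)}. \tag{3}$$

The symbols $C$ and $R_0$ denote sufficiently large absolute constants.

**Theorem 1:** *Fix $\gamma\in(0,1/2)$, an odd $m$, and $a\in(m,m+2)$. Let $\kappa=\kappa(p)$ satisfy $p^\gamma\le\kappa\le\sqrt p$. Let $\mathcal E_a(\nu,\varepsilon)$ be the infimum of the numbers $e$ with the following property: some SQ algorithm with $p^{O(1)}$ queries of tolerance $\kappa^{-a/2}$ achieves $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2\le e$ with probability at least $2/3$, on every $(\nu,\varepsilon)$-instance and for all large $p$. Then, uniformly in $\nu\in(0,1]$,*

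$$\mathcal E_a(\nu,\varepsilon)=(1+o(1))\,\rho_m\qquad\text{as }\varepsilon/\nu\to0. \tag{4}$$

*The same error is achievable from $\kappa^a$ independent responses, in time polynomial in $p$ for fixed $\nu,\varepsilon,a$.*

The upper bound is proved in Section V and the lower bound in Section VI.

*Remark 1:* Raising the sample size from $\kappa^{1.01}$ to $\kappa^{2.99}$ does not change (4), while raising it to $\kappa^{3.01}$ divides the error by three. Since $\mathcal E_a$ is nondecreasing in $\nu$, the theorem also gives error $O(\varepsilon)$ when $\nu=O(\varepsilon)$, in agreement with the noiseless results [2], [3].

## III. Moment Bounds and Identifiability

Until Section V-C we take $\nu=1$, so that $\phi(R)=\varepsilon/\sqrt{2\pi}$. We assume $R\ge R_0$ and $m\le R/4$.

### A. Moments of the Outlier-Free Model

Let $h_l$ be the orthonormal Hermite polynomials. Let $\mathbf H(\mathbf d)$ be the vector with entries $H_\alpha(\mathbf d)=\prod_jh_{\alpha_j}(d_j)$, $1\le|\alpha|\le m$. It has at most $(p+1)^m$ entries.

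For $\mathbf v\in\mathbb R^p$, let $\mathbf v^{[l]}$ have entries $\sqrt{l!/\alpha!}\,\mathbf v^\alpha$ for $|\alpha|=l$, and zeros elsewhere. This is an isometric copy of $\mathbf v^{\otimes l}$. The multinomial theorem gives

$$\langle\mathbf u^{[l]},\mathbf v^{[l]}\rangle=(\mathbf u^{\mathrm T}\mathbf v)^l,\qquad \|\mathbf v^{[l]}\|_1\le\|\mathbf v\|_1^l .$$

For unit $\mathbf v$, the Hermite addition formula reads $h_l(\mathbf v^{\mathrm T}\mathbf d)=\langle\mathbf v^{[l]},\mathbf H(\mathbf d)\rangle$. Put $b_l=\mathbb E[\operatorname{sign}(Z)h_l(Z)]$, so that $\sum_lb_l^2\le1$. Expanding the sign in (2) gives

$$\mathbb E[y^\circ\mathbf H(\mathbf d)]=\boldsymbol\Gamma(\boldsymbol\theta)\triangleq\sum_{l=1}^mb_l\,\boldsymbol\theta^{[l]}. \tag{5}$$

On the unit ball, the second derivative of $\boldsymbol\theta^{\otimes l}$ along a unit vector has norm at most $l(l-1)$. Hence, for $\boldsymbol\theta,\boldsymbol\theta_0$ in that ball,

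$$\|\boldsymbol\Gamma(\boldsymbol\theta)-\boldsymbol\Gamma(\boldsymbol\theta_0)-\boldsymbol\Gamma'(\boldsymbol\theta_0)(\boldsymbol\theta-\boldsymbol\theta_0)\|_2\le\tfrac12m^2\|\boldsymbol\theta-\boldsymbol\theta_0\|_2^2. \tag{6}$$

### B. A Test Function With Bounded Influence

We need a polynomial that is steep at the origin but bounded wherever an appreciable number of outliers can be placed. With $T_m$ the Chebyshev polynomial, define

$$q(x)\triangleq(-1)^{(m-1)/2}\,T_m(x/R)=\sum_{l=1}^mq_lh_l(x),$$

$$\mathbf q(\mathbf v)\triangleq\sum_lq_l\mathbf v^{[l]},\qquad F(x)\triangleq\sum_lq_lb_lx^l .$$

For unit $\mathbf v$ and every $\boldsymbol\theta$,

$$\langle\mathbf q(\mathbf v),\mathbf H(\mathbf d)\rangle=q(\mathbf v^{\mathrm T}\mathbf d),\qquad\langle\mathbf q(\mathbf v),\boldsymbol\Gamma(\boldsymbol\theta)\rangle=F(\mathbf v^{\mathrm T}\boldsymbol\theta). \tag{7}$$

**Lemma 1:** *We have $|q|\le1$ on $[-R,R]$ and $\mathbb E[q(Z)^2;|Z|>R]\le3\varepsilon/R$. Moreover, $F(0)=0$ and*

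$$F'(x)\ge\Big(1-\frac{m^2}{R^2}\Big)\frac{2\varepsilon}{\rho_m},\qquad|x|\le1. \tag{8}$$

*Proof:* The first claim and $F(0)=0$ are immediate. For $u>0$, use $T_m(\cosh t)=\cosh mt$ and $\cosh t\ge1+t^2/2$ to get

$$q(R+u)^2\le e^{2m\sqrt{2u/R}}\le e^{Ru/2+4m^2/R^2}.$$

Since $\phi(R+u)\le\phi(R)e^{-Ru}$, the tail integral is at most $4e^{1/4}\phi(R)/R\le3\varepsilon/R$.

Next, we have $b_l=2\phi(0)h_{l-1}(0)/\sqrt l$, $h_l'=\sqrt l\,h_{l-1}$, and $\mathbb E\,h_{l-1}(\sqrt{1-x^2}Z)=x^{l-1}h_{l-1}(0)$. Together these give

$$F'(x)=\sqrt{2/\pi}\;\mathbb E\,q'\big(\sqrt{1-x^2}\,Z\big).$$

The coefficient of $x^{2j+1}$ in $q(Rx)=\sin(m\arcsin x)$ is

$$\frac{(-1)^jm}{(2j+1)!}\prod_{i=1}^j\big(m^2-(2i-1)^2\big).$$

Thus $q'(x)=(m/R)\sum_j\beta_jx^{2j}$, with $\beta_0=1$ and $|\beta_j|\le(m/R)^{2j}/(2j)!$. Because $\mathbb EZ^{2j}=(2j)!/(2^jj!)$, the terms with $j\ge1$ change the expectation by a relative amount of at most $e^{m^2/(2R^2)}-1\le m^2/R^2$. Finally, $\sqrt{2/\pi}\,m/R=2\varepsilon/\rho_m$. ■

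### C. Outlier-Contaminated Samples

For a parameter $s\ge2$, define

$$\mathcal S\triangleq\{\mathbf v:\|\mathbf v\|_2=1,\ \|\mathbf v\|_1\le\sqrt s\},\qquad\lambda\triangleq\frac{\varepsilon}{2Rs^{m/2}} .$$

Lemma 1 gives $\sum_lq_l^2\le2$. Also, $\|\mathbf q(\mathbf v)\|_1\le\sum_l|q_l|s^{l/2}\le2s^{m/2}$ on $\mathcal S$. Therefore

$$\|\mathbf q(\mathbf v)\|_2\le\sqrt2,\qquad\lambda\|\mathbf q(\mathbf v)\|_1\le\varepsilon/R,\qquad\mathbf v\in\mathcal S. \tag{9}$$

Write $\mathbb E_N$ for the sample average. The next lemma involves only the clean data and is proved in the Appendix.

**Lemma 2:** *Let $\xi\in(0,1)$ and*

$$N\ge(Cs\log p)^m\big(R/(\xi\varepsilon)\big)^2. \tag{10}$$

*With probability at least $1-\xi$, all of the following hold:*

1. *$\|\mathbb E_N[y^\circ\mathbf H]-\boldsymbol\Gamma(\boldsymbol\theta)\|_\infty\le\lambda$.*
2. *$\mathbb E_N|\langle\mathbf f,\mathbf H\rangle|\le\|\mathbf f\|_2+\lambda\|\mathbf f\|_1$ for every $\mathbf f$.*
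3. *$\mathbb E_N(|q(\mathbf v^{\mathrm T}\mathbf d)|-1)_+\le4\varepsilon/R$ for every $\mathbf v\in\mathcal S$.*
4. *$|\mathbb E_N[y^\circ\operatorname{sign}(\mathbf u^{\mathrm T}\mathbf d)]-\frac2\pi\arcsin(\mathbf u^{\mathrm T}\boldsymbol\theta)|\le\varepsilon$ for every $s$-sparse unit $\mathbf u$.*

Define $t(\mathbf u)\triangleq\sin\big(\frac\pi2\mathbb E_N[y\operatorname{sign}(\mathbf u^{\mathrm T}\mathbf d)]\big)$. Outliers move the inner average by at most $2\varepsilon$. Part 4 therefore yields

$$|t(\mathbf u)-\mathbf u^{\mathrm T}\boldsymbol\theta|\le5\varepsilon\quad\text{for every }s\text{-sparse unit }\mathbf u. \tag{11}$$

A standard minimum-distance argument now gives the benchmark for unlimited computation.

**Proposition 1:** *Assume (1), and (10) with $m=1$ and $s=2\kappa$. Then some estimator has error at most $10\varepsilon$ with probability at least $1-\xi$.*

*Proof:* Choose any $\kappa$-sparse $\hat{\boldsymbol\theta}$ that satisfies (11) in place of $\boldsymbol\theta$. Compare the two inequalities at $\mathbf u\propto\hat{\boldsymbol\theta}-\boldsymbol\theta$. ■

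## IV. Relaxed Moment Estimator

As in [1], we attach an outlier variable to each response and relax both cardinalities to $\ell_1$ norms. The likelihood is replaced by the requirement that the corrected responses have the moments of a probit model up to degree $m$. Given a pilot estimate $\boldsymbol\theta_0$, the level-$m$ program is

$$\underset{\mathbf x,\,\mathbf c,\,\mathbf r}{\text{minimize}}\quad\|\mathbf x\|_1 \tag{12a}$$

$$\text{subject to:}\quad\Big\|\frac1N\sum_{i=1}^Ny_i(1-2c_i)\mathbf H(\mathbf d_i)-\boldsymbol\Gamma(\boldsymbol\theta_0)-\boldsymbol\Gamma'(\boldsymbol\theta_0)(\mathbf x-\boldsymbol\theta_0)-\mathbf r\Big\|_\infty\le\lambda, \tag{12b}$$

$$\mathbf c\in[0,1]^N,\qquad\|\mathbf c\|_1\le\varepsilon N,\qquad\|\mathbf r\|_2\le\varepsilon/R. \tag{12c}$$

For $m=1$ the map $\boldsymbol\Gamma$ is linear, and we take $\boldsymbol\theta_0=\mathbf 0$. For $m>1$, the pilot is the level-1 solution projected onto the unit ball. Problem (12) is a second-order cone program of size polynomial in $N$ and $p^m$.

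**Theorem 2:** *Consider (1) with $R=\sqrt{2\log(1/\varepsilon)}\ge R_0$ and odd $m\le R/4$. Assume (10) with $s=4\kappa$. With probability at least $1-\xi$, simultaneously for all admissible outliers, every optimal $\mathbf x=\hat{\boldsymbol\theta}$ in (12) satisfies*

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2\le2\rho_m\,\frac{1+4/R}{1-m^2/R^2}. \tag{13}$$

*In particular, the largest odd $m\le R/4$ gives error $O(\varepsilon)$.*

*Proof:* After enlarging $C$, we may assume the events of Lemma 2 at both levels $1$ and $m$. We treat level 1 first, so for $m>1$ we already know that $\|\boldsymbol\theta_0-\boldsymbol\theta\|_2\le3\rho_1$.

Let $c_i$ indicate that $y_i\ne y_i^\circ$, and let $\mathbf r$ be the remainder in (6). It vanishes for $m=1$, and otherwise has norm $O(R^4\varepsilon^2)\le\varepsilon/R$. By part 1 of Lemma 2, $(\boldsymbol\theta,\mathbf c,\mathbf r)$ is feasible.

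Let $(\hat{\boldsymbol\theta},\hat{\mathbf c},\hat{\mathbf r})$ be optimal, and suppose that $\mathbf h=\hat{\boldsymbol\theta}-\boldsymbol\theta\ne\mathbf 0$. Since $\|\hat{\boldsymbol\theta}\|_1\le\|\boldsymbol\theta\|_1$, at least half of $\|\mathbf h\|_1$ lies on the support of $\boldsymbol\theta$. Hence $\mathbf v=\mathbf h/\|\mathbf h\|_2$ belongs to $\mathcal S$.

Subtract the residuals in (12b) at the two feasible points, and take the inner product with $\mathbf q(\mathbf v)$. By (7) and (9),

$$F'(\mathbf v^{\mathrm T}\boldsymbol\theta_0)\|\mathbf h\|_2\le\frac2N\sum_i|c_i-\hat c_i|\,|q(\mathbf v^{\mathrm T}\mathbf d_i)|+(2\sqrt2+2)\frac\varepsilon R .$$

Now use $|q|\le1+(|q|-1)_+$, $|c_i-\hat c_i|\le1$, and $\|\mathbf c-\hat{\mathbf c}\|_1\le2\varepsilon N$. By part 3 of Lemma 2, the first term is at most $4\varepsilon+8\varepsilon/R$. The whole right side is thus at most $4\varepsilon(1+4/R)$, and (8) gives (13). ■

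## V. Attaining the Exact Constant

### A. Subspace Estimator

The factor two in (13) arises because the true and the fitted outliers each spend a budget $\varepsilon$. To remove it, we use the moments only to locate a subspace of small dimension, and estimate within that subspace by (11). Put $\eta=\varepsilon/R$ and $s=\kappa(1+m/\eta^2)$.

1. Soft-threshold the entries of $\hat{\mathbf g}=\mathbb E_N[y\mathbf H]$ at level $\lambda$, obtaining $\mathbf g$.
2. For $P=\langle\mathbf g,\mathbf H\rangle$, compute $\mathbf M=\mathbb E[\nabla P\,\nabla P^{\mathrm T}]$ under the standard Gaussian law. Let $J=\{j:M_{jj}>\eta^2/\kappa\}$.
3. Let $V\subseteq\mathbb R^J$ be spanned by the eigenvectors of the submatrix $\mathbf M_{JJ}$ with eigenvalues above $\eta^2$.
4. Return a point $\hat{\boldsymbol\theta}$ in the unit ball of $V$ with $|\mathbf u^{\mathrm T}\hat{\boldsymbol\theta}-t(\mathbf u)|\le5\varepsilon$ for all $\mathbf u$ in a $1/2$-net of the unit sphere of $V$.

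**Theorem 3:** *Consider (1) with $R=\sqrt{2\log(1/\varepsilon)}\ge R_0$ and odd $m\le R/4$. Assume (10) with the above $s$. With probability at least $1-\xi$, simultaneously for all admissible outliers, $\hat{\boldsymbol\theta}$ is $s$-sparse and*

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2\le\big(1+C/R+Cm^2/R^2\big)\rho_m. \tag{14}$$

*The running time is $\operatorname{poly}(N,p^m)\exp(\operatorname{poly}(1/\varepsilon))$.*

*Proof:* Part 2 of Lemma 2 gives

$$\langle\mathbf f,\hat{\mathbf g}\rangle\le\|\mathbf f\|_2+\lambda\|\mathbf f\|_1\quad\text{for every }\mathbf f. \tag{15}$$

By part 3, the outliers change $\mathbb E_N[y\,q(\mathbf v^{\mathrm T}\mathbf d)]$ by at most $2\varepsilon+8\eta$. Together with part 1 and (9), this gives

$$|\langle\mathbf q(\mathbf v),\hat{\mathbf g}\rangle-F(\mathbf v^{\mathrm T}\boldsymbol\theta)|\le2\varepsilon+9\eta,\qquad\mathbf v\in\mathcal S. \tag{16}$$

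Soft thresholding satisfies $\langle\mathbf g,\hat{\mathbf g}\rangle=\|\mathbf g\|_2^2+\lambda\|\mathbf g\|_1$, so (15) implies $\|\mathbf g\|_2\le1$. Consequently $\operatorname{Tr}\mathbf M=\sum_\alpha|\alpha|g_\alpha^2\le m$. It follows that $|J|\le m\kappa/\eta^2$ and $\dim V\le m/\eta^2$, which proves the sparsity and running time claims.

Let $\boldsymbol\theta_V$ be the projection of $\boldsymbol\theta$ onto $V$. If $\boldsymbol\theta\ne\boldsymbol\theta_V$, let $\mathbf v$ be the unit vector along $\boldsymbol\theta-\boldsymbol\theta_V$. It is $s$-sparse, so $\mathbf v\in\mathcal S$. Its part on $J$ is orthogonal to $V$, so $\mathbf v_J^{\mathrm T}\mathbf M\mathbf v_J\le\eta^2$. Its remaining part lies on at most $\kappa$ coordinates, on which the trace of $\mathbf M$ is at most $\eta^2$. Hence $(\mathbf v^{\mathrm T}\mathbf M\mathbf v)^{1/2}\le2\eta$.

Condition on the component of $\mathbf d$ orthogonal to $\mathbf v$. Since $\mathbb Eq(Z)=0$, the Cauchy-Schwarz and Gaussian Poincaré inequalities give

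$$|\langle\mathbf q(\mathbf v),\mathbf g\rangle|=|\mathbb E[P(\mathbf d)\,q(\mathbf v^{\mathrm T}\mathbf d)]|\le\sqrt2\,(\mathbf v^{\mathrm T}\mathbf M\mathbf v)^{1/2}\le3\eta .$$

By (9), replacing $\mathbf g$ by $\hat{\mathbf g}$ adds at most $\eta$. Then (16) yields $F(\mathbf v^{\mathrm T}\boldsymbol\theta)\le2\varepsilon+13\eta$, and (8) shows that

$$\|\boldsymbol\theta-\boldsymbol\theta_V\|_2=\mathbf v^{\mathrm T}\boldsymbol\theta\le\rho_m\frac{1+7/R}{1-m^2/R^2}.$$

By (11), $\boldsymbol\theta_V$ is feasible in step 4. The net property then gives $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_V\|_2\le20\varepsilon$. The two errors are orthogonal and $\varepsilon^2=\rho_m^2m^2/(2\pi R^2)$, which proves (14). ■

### B. Implementation With Statistical Queries

Fix $\varepsilon$, $m$ and $a>m$, and let $p\to\infty$ with $\kappa\ge p^\gamma$. Then $\lambda\asymp\kappa^{-m/2}$.

Clip $yH_\alpha$ at magnitude $L=\kappa^{(a-m)/4}$, divide by $L$, and query the result with tolerance $\kappa^{-a/2}$. After rescaling, the query error is $o(\lambda)$. The clipping bias is at most $\mathbb E|H_\alpha|^k/L^{k-1}$, which is also $o(\lambda)$ for a large constant $k$. We thus obtain $\hat{\mathbf g}$ with $\|\hat{\mathbf g}-\mathbb E[y\mathbf H]\|_\infty\le\lambda$.

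Bessel's inequality now gives (15), and Lemma 1 with (9) gives (16). Querying $y\operatorname{sign}(\mathbf u^{\mathrm T}\mathbf d)$ gives (11) on the net. The proof of Theorem 3 used the data only through these three inequalities. Hence (14) holds for an SQ algorithm with $p^{O(1)}$ queries, made in two rounds. Constant factors in the sparsity or the tolerance do not affect this conclusion.

### C. Small Noise

Let $\nu\le1$ be arbitrary, with $R$ as in (3) and $m$ fixed. Here $o(1)$ refers to $R\to\infty$. Write $\varrho(x)=(2x/m)\sqrt{\pi\log(1/x)}$, so that Section V-B has error $(1+o(1))\varrho(x)$ at any outlier rate $x\le\varepsilon/\nu$.

Let $\omega$ decrease from $1$ to $\omega_*=\min\{1,4R\nu\}$ in finitely many steps, each by a factor of at most two. We claim that at each value we can obtain an $O(\kappa)$-sparse estimate with error at most

$$(1+o(1))\,\omega\,\varrho(\varepsilon/\omega). \tag{17}$$

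The constant in $O(\kappa)$ may depend on $\nu,\varepsilon,m$. For $\omega=1$, the claim is Section V-B.

For a later value $\omega$, let $\tilde{\boldsymbol\theta}$ be the preceding estimate. Since $\varrho(\varepsilon/\nu)=O(Re^{-R^2/2})$, its error is at most $\omega/(4R)$. Also $\nu\le\omega/(4R)$. The unit vector $(\boldsymbol\theta,\sqrt{1-\|\boldsymbol\theta\|_2^2})$ is therefore within $\omega/(2R)$ of $(\tilde{\boldsymbol\theta},0)$. Put $\mathbf u=\tilde{\boldsymbol\theta}/\|\tilde{\boldsymbol\theta}\|_2$, and decompose vectors as $\mathbf x=x_u\mathbf u+\mathbf x_\perp$. Then $\theta_u>0$ and $1-\theta_u^2\le\omega^2/(4R^2)$.

Reweight the law by the density

$$\omega^{-1}\exp\big[-(\omega^{-2}-1)d_u^2/2\big],$$

and replace $\mathbf d$ by $(d_u/\omega)\mathbf u+\mathbf d_\perp$. The new questions are standard Gaussian. The weight is at most $1/\omega$, so the outlier rate and the query tolerance grow by at most this factor. The clean responses obey (2) with the $O(\kappa)$-sparse parameter

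$$\boldsymbol\theta'=\frac{\omega\theta_u\mathbf u+\boldsymbol\theta_\perp}{\sqrt{\omega^2\theta_u^2+1-\theta_u^2}} .$$

The denominator is at least $\omega$, so $1-\theta_u'^2\le1/(4R^2)$ and $\|\boldsymbol\theta'-\mathbf u\|_2\le1/R$. Section V-B provides an estimate $\hat{\boldsymbol\theta}'$ in the unit ball with error $(1+o(1))\varrho(\varepsilon/\omega)\le1/R$.

Direct substitution shows that $\boldsymbol\theta=\Psi(\boldsymbol\theta')$, where

$$\Psi(\mathbf x)=\frac{x_u\mathbf u+\omega\mathbf x_\perp}{n},\qquad n=\sqrt{x_u^2+\omega^2(1-x_u^2)} .$$

The Jacobian of $\Psi$ has diagonal blocks $\omega^2/n^3$ and $(\omega/n)\mathbf I$, and one off-diagonal block $-\omega(1-\omega^2)x_u\mathbf x_\perp/n^3$. Its norm is at most $\omega(1+O(1/R))$ on the convex set $\{\|\mathbf x\|_2\le1,\ \|\mathbf x-\mathbf u\|_2\le2/R\}$. Thus $\Psi(\hat{\boldsymbol\theta}')$ satisfies (17). The $o(1)$ terms do not accumulate, because the preceding estimate enters only through the bound $\omega/(4R)$.

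Since $\log(\omega_*/\varepsilon)\le R^2/2+\log(4R)$, the final error is at most $(1+o(1))\rho_m$. This is the upper bound in (4).

For the last claim of Theorem 1, run the algorithm with an exponent $a'\in(m,a)$. The number of rounds does not depend on $p$. By Hoeffding's inequality, each round can be answered from $O(\kappa^{a'}\log p)=o(\kappa^a)$ fresh responses, with failure probability tending to zero.

## VI. Computational Lower Bound

### A. Cancelling a Linear Trend

We use the inequalities of Bernstein and Markov [13]. If $P$ has degree at most $m$ and $|P|\le1$ on $[-r,r]$, then on that interval

$$|P'(x)|\le\min\Big\{\frac m{\sqrt{r^2-x^2}},\ \frac{m^2}r\Big\}. \tag{18}$$

**Lemma 3:** *Let $r\ge4$, let $m\le r/2$ be odd, and let $0<\delta\le\phi(r)/(2r^2)$. Put $B=\frac m{r-1}(1+3/r^2)$. There is a function $g:\mathbb R\to[-1,1]$ with $\mathbb E[g(Z)P(Z)]=0$ for all polynomials $P$ of degree at most $m+1$, and*

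$$\mathbb E|g(Z)-\delta Z|\le\delta\big(B+2\phi(r)\big).$$

*Proof:* Note that $B\le1$. Let $\mathcal K$ be the set of functions $c$ with $|c|\le1/2$ and $\mathbb E|c(Z)|\le\delta B$. We claim that some $c\in\mathcal K$ satisfies

$$\mathbb E[c(Z)P(Z)]=\ell(P)\triangleq\delta\,\mathbb E[ZP(Z);|Z|\le r]\quad\text{whenever }\deg P\le m. \tag{19}$$

The set $\mathcal K$ is convex and weakly compact in Gaussian $L^2$, so its moment vectors form a compact convex set. By separation, it suffices to find, for each nonzero $P$, some $c\in\mathcal K$ with $\mathbb E[cP]\ge\ell(P)$. Normalize $P$ so that $\max_{[-r,r]}|P|=1$.

The first bound in (18) gives

$$|P(x)-P(0)|\le m\arcsin(|x|/r)\le m\big(|x|/r+|x|^3/r^3\big).$$

Since $\ell$ vanishes on constants,

$$\ell(P)\le\delta m(1/r+3/r^3)=\delta B(1-1/r).$$

By the second bound in (18), $|P|\ge1-1/r$ on an interval $I\subseteq[-r,r]$ of length $r^{-2}$. This interval has $\Pr[Z\in I]\ge\phi(r)/r^2\ge2\delta$. Take $c=\pm\delta B\,\mathbf 1_I/\Pr[Z\in I]$, with the sign of $P$ on $I$. Then $c\in\mathcal K$ and $\mathbb E[cP]\ge\delta B(1-1/r)$, which proves the claim.

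With $c$ as in (19), let $g$ be the odd part of $\delta x\mathbf 1\{|x|\le r\}-c(x)$. Then $|g|\le\delta r+1/2\le1$. Its odd moments up to degree $m$ vanish by (19), and its even moments vanish by symmetry. Finally, $\mathbb E|g-\delta Z|\le\delta B+\delta\,\mathbb E[|Z|;|Z|>r]$, and the last expectation equals $2\phi(r)$. ■

### B. Hard Instances

Assume $R\ge R_0$ and $m\le R/4$. Put $\Delta=(1-4/R)\rho_m$ and $\vartheta=\Delta/\nu=O(Re^{-R^2/2})$. For a $(\kappa-1)$-sparse unit vector $\mathbf v$ with $v_1=0$, let

$$\boldsymbol\theta_{\mathbf v}=\sqrt{1-\nu^2}\,\mathbf e_1+\Delta\mathbf v ,$$

where $\mathbf e_1$ is the first coordinate vector. Then $1-\|\boldsymbol\theta_{\mathbf v}\|_2^2=\nu^2-\Delta^2\in[0,\nu^2]$.

With $z=\sqrt{1-\nu^2}\,d_1/\nu$ and $x=\mathbf v^{\mathrm T}\mathbf d$, the clean response is $\operatorname{sign}(z+\vartheta x+\sqrt{1-\vartheta^2}Z)$. Averaging over $Z$ multiplies the $l$th Hermite coefficient of $\operatorname{sign}(z+\cdot)$ by $\vartheta^l$. Hence

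$$\mathbb E[y^\circ\mid\mathbf d]=f_0(z)+2\vartheta\phi(z)\,x+\zeta(z,x),\qquad f_0=2\Phi-1, \tag{20}$$

where $\mathbb E[\zeta^2\mid z]\le\vartheta^4(1-f_0(z)^2)\le2\vartheta^4e^{-z^2/2}$. Gaussian integration over $z$ gives

$$\mathbb E|\zeta|\le2\vartheta^2\nu,\qquad\mathbb E\phi(z)=\frac\nu{\sqrt{2\pi}},\qquad\mathbb E[\phi(z);|z|>R]\le\frac{2\nu\,\Phi(-R)}{\sqrt{2\pi}}. \tag{21}$$

For the last bound, note that weighting the law of $z$ by $\phi(z)$ produces $\mathcal N(0,1-\nu^2)$.

Apply Lemma 3 with $r=R-1$ and $\delta=(1+R)\vartheta$. This is allowed for large $R$, since $\phi(r)=e^{R-1/2}\phi(R)$. Let $\mathbb P_{\mathbf v}$ be the law of $(\mathbf d,y)$ with standard Gaussian $\mathbf d$ and

$$\mathbb E[y\mid\mathbf d]=f_0(z)+\mu(z)g(x),\qquad\mu(z)=\frac{2\phi(z)}{1+R}\mathbf 1\{|z|\le R\}. \tag{22}$$

The Mills ratio bound $\Phi(-u)\ge\phi(u)/(1+u)$, $u\ge0$, shows that $\mu\le1-|f_0|$. So (22) takes values in $[-1,1]$.

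Two signs can be coupled so that they differ with probability equal to half the absolute difference of their means. On $|z|\le R$ we have $\mu\delta=2\vartheta\phi(z)$. By (20), (21) and Lemma 3, this coupling gives

$$\Pr[y\ne y^\circ]\le\frac\Delta{\sqrt{2\pi}}\Big(B+2\phi(r)+2\Phi(-R)+\sqrt{2\pi}\,\vartheta\Big).$$

Here $B=(m/R)(1+2/R+O(R^{-2}))$, and the other three terms are exponentially small in $R$. Therefore

$$\Pr[y\ne y^\circ]\le\varepsilon(1-4/R)(1+3/R)\le\varepsilon .$$

Thus $\mathbb P_{\mathbf v}$ is the observed law of a $(\nu,\varepsilon)$-instance with parameter $\boldsymbol\theta_{\mathbf v}$.

Let $\mathbb P_0$ be the law with $\mathbb E[y\mid\mathbf d]=f_0(z)$, and let $D_{\mathbf v}=d\mathbb P_{\mathbf v}/d\mathbb P_0-1=y\mu g/(1+yf_0)$. Summing over $y$, we find in $L^2(\mathbb P_0)$ that

$$|\langle D_{\mathbf v},D_{\mathbf v'}\rangle|=\mathbb E\Big[\frac{\mu^2}{1-f_0^2}\Big]\,\big|\mathbb E[g(\mathbf v^{\mathrm T}\mathbf d)g(\mathbf v'^{\mathrm T}\mathbf d)]\big|\le|\mathbf v^{\mathrm T}\mathbf v'|^{m+2}. \tag{23}$$

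The inequality holds because $|g|\le1$ and $g$ has no Hermite components of degree below $m+2$.

*Remark 2:* Take instead $\Delta=\varepsilon\le\nu/2$. By (21), replacing (20) by $f_0$ reverses a response with probability at most $\Delta/\pi+\Delta^2/\nu\le\varepsilon$. Then $\boldsymbol\theta_{\mathbf v}$ and $\boldsymbol\theta_{-\mathbf v}$ can produce the same observed law, so error of order $\varepsilon$ is unavoidable even with unlimited computation.

### C. The Bound

**Theorem 4:** *Let $R\ge R_0$ in (3), let $m\le R/4$ be odd, and let $2\le\kappa\le\sqrt p$. Put $k=\kappa-1$. Let $j\ge1$ be an integer with $\tau^2\ge2(j/k)^{m+2}$. For every SQ algorithm with $Q$ queries of tolerance $\tau$, there are a $(\nu,\varepsilon)$-instance and valid query answers for which*

$$\Pr\big[\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2\le(1-5/R)\rho_m\big]\le\frac{4Q}{\tau^2j!}+\frac Rk. \tag{24}$$

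*Proof:* Let $\mathbf v$ equal $k^{-1/2}$ on a uniformly random $k$-subset of $\{2,\dots,p\}$, and zero elsewhere. Since $k^2\le p-1$, this subset meets any fixed $k$-subset in $j$ or more elements with probability at most $\binom kj(k/(p-1))^j\le1/j!$.

Fix a query $\psi$. Let $\mathcal B=\{\mathbf v:\langle\psi,D_{\mathbf v}\rangle>\tau\}$, and let $\beta$ be its probability. By Cauchy-Schwarz and (23),

$$\tau^2\beta^2\le\big\|\mathbb E_{\mathbf v}[\mathbf 1_{\mathcal B}D_{\mathbf v}]\big\|^2\le\beta^2(j/k)^{m+2}+\beta/j!.$$

Hence $\beta\le2/(\tau^2j!)$, and the same holds for $-\psi$.

Answer each query by its mean under $\mathbb P_0$ whenever this is valid, and by its true mean otherwise. Fix the random seed of the algorithm. Outside a set of $\mathbf v$ of probability at most $4Q/(\tau^2j!)$, the algorithm sees the answers of $\mathbb P_0$. It then returns a fixed vector $\sqrt{1-\nu^2}\,\mathbf e_1+\mathbf x$.

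Success in (24) requires $\|\mathbf x-\Delta\mathbf v\|_2\le(1-1/R)\Delta$. This forces $\mathbf x\ne\mathbf 0$ and $(\mathbf v^{\mathrm T}\mathbf x)^2\ge\|\mathbf x\|_2^2/R$. Cauchy-Schwarz on the support of $\mathbf v$ gives

$$\mathbb E(\mathbf v^{\mathrm T}\mathbf x)^2\le\frac k{p-1}\|\mathbf x\|_2^2\le\frac{\|\mathbf x\|_2^2}k .$$

By Markov's inequality, the requirement is met with probability at most $R/k$. Averaging over the seed shows that (24) holds for some $\mathbf v$. ■

*Proof of Theorem 1:* Take $\tau=\kappa^{-a/2}$ and $j=\lceil\kappa^c\rceil$, where $0<c<1-a/(m+2)$. Theorem 4 applies for large $p$. The right side of (24) tends to zero even for $Q=\exp(\kappa^c)$, which exceeds every polynomial in $p$. Thus $\mathcal E_a\ge(1-5/R)\rho_m$. Section V supplies the remaining claims. ■

**Corollary 1:** *Let $\nu=1$ and $K\ge1$. The following hold for each fixed $\varepsilon$ that is small enough in terms of $K$, and all large $p$.*

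1. *Without a sparsity assumption, an SQ algorithm with $(p/\varepsilon)^K$ queries of tolerance $(\varepsilon/p)^K$ has worst-case error $\Omega(\varepsilon\sqrt{\log(1/\varepsilon)}/K)$.*
2. *For $p^\gamma\le\kappa\le\sqrt p$, achieving error $K\varepsilon$ with $p^{O(1)}$ queries requires tolerance $\kappa^{-\Omega(\sqrt{\log(1/\varepsilon)}/K)}$.*

*Proof:* Repeat the preceding argument with $a=m+1$. For part 1, take $\kappa=\lfloor\sqrt p\rfloor$ and the smallest odd $m>4K$. For part 2, take the largest odd $m\le R/(4K)$. ■

For constant $K$, part 2 matches the order of the exponent with which Theorem 2 reaches error $O(\varepsilon)$.

*Remark 3:* The same instances defeat low-degree tests in the samplewise sense of [14]. Consider the likelihood ratio of $\mathbb E_{\mathbf v}\mathbb P_{\mathbf v}^{\otimes N}$ against $\mathbb P_0^{\otimes N}$. Project it onto sums of functions that each involve at most $D$ responses. By (23), the squared norm of the projection is

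$$1+\sum_{i=1}^D\binom Ni\mathbb E\langle D_{\mathbf v},D_{\mathbf v'}\rangle^i\le1+\sum_{i=1}^D\big(N(j/k)^{m+2}\big)^i+\frac{DN^D}{j!}.$$

With $j$ as in the proof of Theorem 1, this tends to one for $N\le\kappa^a$ and $D\le\sqrt j$.

## VII. Conclusion & Future Work

For sparse choice-based CA with Gaussian questions, unlimited computation achieves error of order $\varepsilon$. In the regime of Theorem 1, efficient SQ algorithms pay an additional factor of order $\sqrt{\log(\nu/\varepsilon)}/m$, with a leading constant that is now known exactly. Explicit outlier variables with an $\ell_1$ budget, combined with higher moments, come within a factor $2+o(1)$ of this limit when the noise level is unrestricted.

Several questions remain open. The constants are asymptotic, and the threshold $R_0$ in our proofs corresponds to very small outlier rates. We have not located the steps for $\kappa>\sqrt p$, nor shown that the exact constant is attainable in time polynomial in $1/\varepsilon$. The improvement for small noise was proved only for independent responses. It would also be valuable to derive the lower bound from a standard average-case hardness assumption.

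## Appendix

### A. Proof of Lemma 2

Let $\chi_i$ be independent uniform signs, and define

$$\mathcal R=\mathbb E\Big\|\frac1N\sum_i\chi_i\mathbf H(\mathbf d_i)\Big\|_\infty .$$

Given the signs, each $N^{-1/2}\sum_i\chi_iH_\alpha(\mathbf d_i)$ is a Gaussian polynomial of degree at most $m$ with unit $L^2$ norm. By hypercontractivity [15], its $L^r$ norm is at most $r^{m/2}$ for $r\ge2$. Taking $r=2\log(p+1)$ gives

$$\mathcal R\le\frac{(p+1)^{m/r}\,r^{m/2}}{\sqrt N}=\frac{(2e\log(p+1))^{m/2}}{\sqrt N}\le\frac{\xi\lambda}{16},$$

where the last step is (10).

The products $\chi_iy_i^\circ$ are again uniform signs, independent of the questions. By symmetrization, the expected deviation in part 1 is at most $2\mathcal R$.

For a 1-Lipschitz function $G$ with $G(0)=0$, symmetrization and contraction [15] give

$$\mathbb E\sup_{\|\mathbf f\|_1\le A}\big|(\mathbb E_N-\mathbb E)\,G(\langle\mathbf f,\mathbf H\rangle)\big|\le4A\mathcal R .$$

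For part 2, take $G(x)=|x|$ and $A=1$, and use homogeneity and $\mathbb E|\langle\mathbf f,\mathbf H\rangle|\le\|\mathbf f\|_2$. For part 3, take $G(x)=(|x|-1)_+$ and $A=2s^{m/2}$. Then $A\lambda=\varepsilon/R$, and the population value at $\mathbf f=\mathbf q(\mathbf v)$ is at most $3\varepsilon/R$ by Lemma 1. By Markov's inequality, each of parts 1–3 fails with probability at most $\xi/4$.

For part 4, the signs of two standard normal variables with correlation $x$ have expected product $\frac2\pi\arcsin x$. Halfspaces with $s$-sparse normals have VC dimension $O(s\log p)$, so the expected uniform deviation is $O(\sqrt{s\log p/N})$ [16]. This is at most $\xi\varepsilon/4$ by (10). Markov's inequality and a union bound finish the proof. ■
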